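\documentclass{amsart}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\dist{\operatorname{dist}}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}

\title[Partially observed neuronal networks]{Characterization of the spike train laws of partially observed neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-electrode recordings reach a tiny part of a neuronal network, and a basic question is which statements about the wiring such data can support. We answer it for the discrete time Galves--L\"ocherbach model with an unrestricted number of hidden neurons. Given the synaptic weights between recorded neurons, and lower bounds on the lengths of the paths joining them, we determine the closure of the set of laws that their spike trains can have. It is described by explicit polytopes, and by a single two-step polytope when paths are unconstrained. The closure does not shrink if the hidden neurons must share a prescribed noisy rate function, obey Dale's law and have arbitrarily weak synapses. As a consequence, one test rejects a wiring hypothesis whenever any valid test can. The data reveal the order of the subset sums of the weights converging on a neuron, and nothing more about these weights. The lengths of shortest paths through hidden neurons are identified when these paths agree in sign. In general, a Bell inequality for spike trains can prove that one of two neurons acts on the other while no test can tell which.
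\end{abstract}

\maketitle

\noindent\textbf{keywords:} {\small partial observation, interaction graph, effective connectivity, interacting chains of variable memory length, Bell inequalities}

\section{Introduction}

A statistical dependence between two spike trains may come from a synapse, from a pathway through other cells, or from an input that the two neurons share. Separating these explanations has been a concern since the first analyses of simultaneous recordings \cite{PGM}. Aertsen and Preissl \cite{AP} proposed to look for the simplest circuit able to reproduce the data, which they called the \emph{effective connectivity}. To carry out this program one needs to know which circuits can reproduce which data when most neurons are not seen.

We study this question in the model of Galves and L\"ocherbach \cite{GL}. Each neuron spikes with a probability that increases with its membrane potential. The potential is a leaky sum of presynaptic spikes and returns to zero whenever the neuron fires.

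Duarte et al.\ \cite{DGLO} estimated the interaction graph of this model when unobserved inputs are negligible. Brochini et al.\ \cite{BGHOP} pointed out that this condition fails in practice. In their recordings of the locust antennal lobe, a whole inhibitory cell type is invisible. They proved that the estimator asymptotically draws no edge between different connected components of the network. In simulations they found that paths through hidden neurons produce \emph{projected connections}, and they proposed to recognize these by comparing subsets of three neurons.

Further progress was made by De Santis et al.\ \cite{DGNP,DGNPP}, who detect a synapse and its sign from two spike trains in continuous time, given a bound on the in-degrees. For other models, the effect of hidden neurons has been studied through weak coupling or large network expansions \cite{Nyk,BRSB,WM}, and refractoriness has been used as an instrumental variable under optogenetic stimulation \cite{Lep}. Each of these works concerns a particular feature of the network. To our knowledge, the set of laws that a partially observed network of this kind can produce has not been described, and so it has not been known what else could be inferred.

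In the present work we determine the closure of this set, for every specification of the synapses between recorded neurons and of the minimal lengths of the projected connections. Hidden neurons turn out to have exactly the power of controllers who set the firing thresholds of the recorded neurons, share a source of randomness and learn of the recorded spikes after a delay. The main step is to show that noisy, leaky, resetting neurons with weak synapses can imitate any such controller without losing a single time step.

Several ingredients come from elsewhere. The description of hidden variable models as mixtures of deterministic strategies goes back to Bell \cite{Bell} and Fine \cite{Fine}, and to Balke and Pearl \cite{BP} in causal inference. Our two neuron example transposes the inequality of \cite{CHSH} and the correlations of \cite{PR} to spike trains. The construction of the hidden circuit uses the age description of neuronal populations \cite{Ger}. It is related to universal approximation theorems \cite{Cyb,MNM} and to the use of hidden units to reproduce a given raster \cite{RCVV}.

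The paper proceeds as follows. Section \ref{sec:model} presents the model, the polytopes and a testing procedure. Section \ref{sec:laws} describes the laws of recorded spike trains, and Section \ref{sec:conn} draws the consequences for connectivity. The formal statements and all proofs are in Appendix \ref{app}.

\section{Statistical model}\label{sec:model}

\subsection{A stochastic model for a partially recorded network}

A network consists of a finite set $I$ of neurons, synaptic weights $W_{j\to i}\in\R$ with $W_{i\to i}=0$, rate functions $\varphi_i$, and positive leakage sequences $g_j$, normalized by $g_j(0)=1$. We write $X_t(i)=1$ if $i$ spikes at time $t\in\Z$, and $X_t(i)=0$ otherwise. With $L^i_t=\sup\{s\le t:X_s(i)=1\}$, the membrane potential is
\[
U_t(i)=\sum_{j\in I}W_{j\to i}\sum_{s=L_t^i+1}^{t}g_j(t-s)X_s(j).
\]
Given the past up to time $t$, the variables $X_{t+1}(i)$ are independent Bernoulli variables with parameters $\varphi_i(U_t(i))$. For the geometric leakage $g_j(s)=\mu^s$ we have
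\begin{equation}\label{eq:rec}
U_t(i)=(1-X_t(i))\Big(\mu U_{t-1}(i)+\sum_{j\in I}W_{j\to i}X_t(j)\Big).
\end{equation}
We fix $p\in(0,1/2)$. All networks satisfy the following condition, which is Assumption 1 of \cite{BGHOP}.

\begin{assumption}\label{ass}
Each $\varphi_i$ is continuously differentiable, strictly increasing and takes its values in $[p,1-p]$.
\end{assumption}

At each step, with probability at least $p^{|I|}$, all neurons spike and the past is forgotten. Hence the chain has a unique stationary version.

We also fix the finite set $F\subset I$ of recorded neurons and the numbers $q_i=\varphi_i(0)\in(p,1-p)$, $i\in F$. The latter are observable, since $q_i$ is the probability that a spike of $i$ is immediately followed by another. The neurons of $I\setminus F$ are \emph{hidden}, and their number is arbitrary. The \emph{recorded law} of the network is the stationary law of $(X_t(F))_{t\in\Z}$. Convergence of laws means convergence of all finite dimensional marginals. From now on $X_t$ stands for $X_t(F)$, and $X_s^t=(X_s,\dots,X_t)$.

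\subsection{Wiring diagrams and threshold strategies}

Let $\dist(j,i)$ be the number of synapses on a shortest directed path from $j$ to $i$ in the whole network, with $\dist(j,i)=\infty$ if there is none.

\begin{defin}
A diagram $(W,D)$ consists of a real matrix $W=(W_{j\to i})_{j,i\in F}$ with zero diagonal and a map $D:F\times F\to\{0,1,\dots,\infty\}$. The map $D$ vanishes exactly on the diagonal, satisfies the triangle inequality, and has $D(j,i)=1$ whenever $W_{j\to i}\ne0$. A network fits the diagram if its weights between recorded neurons are $W$ and $\dist(j,i)\ge D(j,i)$ for all $j,i\in F$.
\end{defin}

Thus $D(j,i)=\infty$ forbids any projected connection from $j$ to $i$. The map $D_1$, equal to $1$ off the diagonal, forbids nothing. Hidden common input is always allowed.

For $x\in\{0,1\}^F$ and $\theta\in\R$, write $W_i\cdot x=\sum_{j\in F}W_{j\to i}x(j)$ and
\[
\pi_i(x,\theta)=
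\begin{cases}
q_i&\text{if }x(i)=1,\\
1-p&\text{if }x(i)=0\text{ and }W_i\cdot x>\theta,\\
p&\text{if }x(i)=0\text{ and }W_i\cdot x\le\theta.
\end{cases}
\]
The spikes that can reach neuron $i$ by time $t$ are indexed by
\[
\Gamma(i,t)=\{(j,s)\in F\times\Z:\ s\le t-D(j,i)\}.
\]
By the triangle inequality, $(j,s)\in\Gamma(i,t)$ implies $\Gamma(j,s)\subset\Gamma(i,t)$.

\begin{defin}
A strategy of length $n$ consists of a configuration $x_0\in\{0,1\}^F$ and, for $i\in F$ and $1\le t\le n$, a threshold $\theta_t(i)$ which is a real function of
\[
\big(X_s(j):\ (j,s)\in\Gamma(i,t),\ 0\le s\le t-2\big).
\]
Under the strategy, $X_0=x_0$ and, given $X_0^{t-1}$, the variables $X_t(i)$ are independent Bernoulli variables with parameters $\pi_i(X_{t-1},\theta_t(i))$.
\end{defin}

A threshold matters only through its position among the numbers $W_i\cdot x$, so strategies of length $n$ generate finitely many laws of $X_0^n$. We denote their convex hull by $\cQ_n(W,D)$. Finally, $\cP(W,D)$ is the closed convex set of stationary laws under which the law of $X_0^n$ lies in the polytope $\cQ_n(W,D)$ for every $n$. Its definition involves no hidden neuron and no leakage.

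\subsection{Testing procedure}\label{sec:test}

Given a sample $X_0^n$, let $\hat P_k$ be the empirical law of the blocks $X_t^{t+k}$, $0\le t\le n-k$. We reject the diagram $(W,D)$ if
\begin{equation}\label{eq:test}
\min_{Q\in\cQ_k(W,D)}\|\hat P_k-Q\|_1>n^{-1/4}\quad\text{for some }1\le k\le\log\log n.
\end{equation}
Each minimum is the value of a linear program.

\section{Results on recorded laws}\label{sec:laws}

\subsection{The laws compatible with a diagram}

Our main result, Theorem \ref{thm:main}, is the identity
\[
\overline{\{\text{recorded laws of the networks fitting }(W,D)\}}=\cP(W,D).
\]
One might hope that natural restrictions on the hidden neurons would give a smaller set. The theorem shows that several do not. We may prescribe a geometric leakage and a common rate function for the hidden neurons. We may also require that each of them be purely excitatory or purely inhibitory, that they form no cycle among themselves, and that every synapse to or from them be as weak as we like.

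\subsection{Unconstrained hidden paths}

For $D=D_1$ one polytope suffices (Theorem \ref{thm:two}). A stationary law belongs to $\cP(W,D_1)$ if and only if, given any finite past up to time $0$, the law of $X_0^2$ lies in $\cQ_2(W,D_1)$. The dependence on the past is otherwise free.

For a single recorded neuron, the criterion says that the spiking probability is $q_i$ just after a spike and lies in $[p,1-p]$ at all other times. The variable length memory of the model leaves no further trace.

\subsection{What can be tested}

Theorem \ref{thm:test} turns the identity into a dichotomy. Suppose that the data have an ergodic law $P$. If $P\notin\cP(W,D)$, the procedure \eqref{eq:test} rejects the diagram with probability tending to one. Its probability of false rejection tends to zero uniformly over all networks fitting the diagram. If $P\in\cP(W,D)$, no test has power exceeding its level, at any sample size. In this second case we say that the diagram is \emph{compatible} with $P$.

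\section{Results on synapses and projected connections}\label{sec:conn}

\subsection{Synaptic weights}

Let $P$ be the recorded law of a network with weights $W$ on $F$. By Theorem \ref{thm:weights}, $(W',D_1)$ is compatible with $P$ if and only if
\begin{equation}\label{eq:cone}
W_i\cdot x>W_i\cdot y\ \Longrightarrow\ W'_i\cdot x>W'_i\cdot y
\qquad\text{for all } i\in F,\ x,y\in\{0,1\}^F.
\end{equation}
For instance, three weights $(1,2,4)$ converging on a neuron cannot be told from $(1,10,100)$. They can be told from $(2,3,4)$, where the two weaker synapses together exceed the third.

Every compatible matrix contains all true synapses with their true signs. The true graph on $F$ is therefore the unique smallest compatible graph. At the level of synapses, effective connectivity is well defined and coincides with anatomy.

\subsection{Projected connections}

Call the sign of the product of the weights along a path the sign of the path. If, for each recorded pair, all shortest paths have the same sign, then the matrix of true distances is the largest compatible $D$ (Theorem \ref{thm:proj}). So the existence and the minimal length of a path between any two recorded neurons are identified. This covers the excitatory networks simulated in \cite{BGHOP}, once the rate functions are chosen to satisfy Assumption \ref{ass}.

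In general the simplest circuit need not be unique. Take $F=\{a,b\}$ and set $c_i(0)=1-p$, $c_i(1)=1-q_i$ and
\[
Z_i=\frac{(1-X_3(i))(2X_4(i)-1)}{(1-2p)\,c_i(X_2(i))}.
\]
Suppose that no path of one or two synapses joins $a$ and $b$, in either direction. Then, whatever their common input,
\begin{equation}\label{eq:bell}
\sum_{x,y\in\{0,1\}}(-1)^{xy}\,
\E\big[Z_aZ_b\mid X_0=(0,0),\,X_1=(1,1),\,X_2=(x,y)\big]\le2 .
\end{equation}
This is a Bell inequality. The bins that follow the two spikes play the role of the freely chosen measurement settings.

Theorem \ref{thm:proj} gives a Markov chain for which the left side equals $4$. Its law is a limit of recorded laws of networks with no path from $b$ to $a$, and also of networks with no path from $a$ to $b$. Such data prove that one neuron acts on the other and leave the direction undecidable.

The same theorem shows that subsets of three neurons, or of any bounded size, can miss projected connections that the full recording establishes.

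\section{Discussion}

This work describes everything that can be tested about the weights and path lengths between recorded neurons when the size of the hidden network is unknown. It supports the view of \cite{BGHOP} that effective connectivity can be inferred under partial observation, as far as direct synapses are concerned. It also marks the limits. Weights are known only through the comparisons \eqref{eq:cone}, no value of a geometric leakage can be ruled out, and there may be no smallest set of projected connections.

The approximating networks are finite, but they grow with the accuracy and the length of the recording, and we have not tried to make them small. Our negative statements therefore concern procedures that must be valid for any number of hidden neurons. A known bound on that number may allow stronger conclusions. The positive statements use the exact reset and the one step transmission delay of the model.

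We have left hidden common input unrestricted. Prescribing which groups of recorded neurons may share an input is a natural next problem, for which mixtures of strategies will no longer suffice.

\appendix

\section{Theoretical results}\label{app}

\subsection{The closure of the recorded laws}

\begin{theo}\label{thm:main}
Let $(W,D)$ be a diagram.

\noindent 1. {\bf (Necessity).} The recorded law of every network fitting $(W,D)$ lies in $\cP(W,D)$.

\noindent 2. {\bf (Sufficiency).} Fix $\mu\in(0,1)$, $\delta>0$, a sign for each recorded neuron, and a function $\varphi$ satisfying Assumption \ref{ass} with $\varphi'(0)>0$. Every law in $\cP(W,D)$ is a limit of recorded laws of networks that fit $(W,D)$ and have the following properties.
\begin{itemize}
\item The leakage is $g_j(s)=\mu^s$, and all hidden neurons have rate function $\varphi$.
\item The hidden neurons form an acyclic graph, and the outgoing weights of each of them have one sign.
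\item All weights to or from hidden neurons are at most $\delta$ in absolute value. Those leaving a recorded neuron have its prescribed sign.
\end{itemize}
\end{theo}

Item 1 follows from the next proposition by averaging over the past. Item 2 is proved in Sections \ref{app:pop} and \ref{app:suff}.

\begin{proposition}\label{prop:nec}
In a network fitting $(W,D)$, the conditional law of $X_t^{t+n}$ given the past of the whole network up to time $t$ lies in $\cQ_n(W,D)$.
\end{proposition}

\begin{proof}
Take $t=0$, and let $\xi_s(k)$, $s\ge1$, $k\in I$, be independent and uniform on $[0,1]$. Let a hidden neuron $k$ spike at time $s$ when $\xi_s(k)<\varphi_k(U_{s-1}(k))$. Recorded neurons use further independent randomness. If $X_{s-1}(i)=1$, neuron $i$ spikes with probability $q_i$. If not, it spikes with probability $1-p$ when
\begin{equation}\label{eq:command}
p+(1-2p)\xi_s(i)<\varphi_i(U_{s-1}(i)),
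\end{equation}
and with probability $p$ otherwise. Averaging over $\xi_s(i)$ shows that this generates the chain.

Now fix the past up to time $0$ and all the variables $\xi$. By induction on $s$, for hidden $k$ the variable $X_s(k)$ is a function of the recorded variables $X_r(j)$ with $r\le s-\dist(j,k)$. When $X_{s-1}(i)=0$, the difference $U_{s-1}(i)-W_i\cdot X_{s-1}$ is determined by the hidden presynaptic neurons of $i$ up to time $s-1$, together with $i$ and its recorded presynaptic neurons up to time $s-2$. It is thus a function of the $X_r(j)$ with $(j,r)\in\Gamma(i,s)$ and $r\le s-2$.

Since $\varphi_i$ is increasing, \eqref{eq:command} reads $W_i\cdot X_{s-1}>\theta_s(i)$ for a function $\theta_s(i)$ of these variables. So the conditional law is that of a strategy, and it remains to average over $\xi$.
\end{proof}

\subsection{Circuits of hidden populations}\label{app:pop}

Fix the data of item 2 of Theorem \ref{thm:main}. Put $q=\varphi(0)$ and $p_-=\inf\varphi$, so that $p\le p_-<q<1$.

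Consider one neuron with rate function $\varphi$ and a given bounded input $(u_t)_{t\in\Z}$, which replaces the sum in \eqref{eq:rec}. If its age at time $t$ is $k$, meaning that it last spiked at $t-k$, its potential is
\[
V_t(k)=\sum_{s=0}^{k-1}\mu^su_{t-s}.
\]
Its age then moves to $0$ with probability $\varphi(V_t(k))\ge p$, and to $k+1$ otherwise. This kernel $Q_t$ contracts $\ell^1$ distances between probability vectors by the factor $1-p$. Hence there is a unique sequence of laws with $m_{t+1}=m_tQ_t$ for all $t\in\Z$. We call $(\cA u)_t=m_t(0)$ the \emph{activity}. It depends only on $u_s$, $s<t$.

Let $\omega$ be the modulus of continuity of $\varphi$, which is uniformly continuous. If $|u_s-u'_s|\le\eta$ for $t-K\le s<t$, then
\begin{equation}\label{eq:cont}
|(\cA u)_t-(\cA u')_t|\le(1-p)^K+K\,\omega\big(\eta/(1-\mu)\big).
\end{equation}
Indeed, drive two neurons with the same uniform variables. Except with probability $(1-p)^K$, one of these variables falls below $p$ during the interval and both neurons spike. From then on their potentials differ by at most $\eta/(1-\mu)$ for as long as their spikes agree.

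We call a hidden excitatory neuron without input a \emph{die}. Dice spike independently with probability $q$ at each step. The \emph{sources} are the recorded neurons and finitely many dice. A \emph{signal} is a bounded measurable function $f$ of the past of the sources, and $f_t$ is its value on the past up to time $t$. Signals form a Banach space for the supremum norm, on which the delay $(Tf)_t=f_{t-1}$ has norm one. By \eqref{eq:cont}, $\cA$ acts continuously on this space.

A \emph{weak form} is a signal $\sum_jc_jX_t(j)$, where $j$ runs over the sources, $|c_j|\le\delta$, and $c_j$ is zero or has the sign of $j$. A \emph{circuit} is a finite ordered list of populations. The input $u$ of each population is a weak form plus a linear combination of the activities of earlier populations, and its activity is $\cA u$. The \emph{output} of the circuit is a linear combination of activities.

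To realize a circuit, replace each population by $N$ excitatory and $N$ inhibitory neurons. A coefficient $c$ applied to its activity becomes a weight $c/N$ from each neuron of the half that has the sign of $c$. For large $N$ these neurons meet all the requirements of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:lln}
Let $s$ be the output of a circuit and $\hat s$ the output of its realization. Then $\E|\hat s_t-s_t|\to0$ as $N\to\infty$, uniformly over the stationary networks in which the realization is inserted, including those where it feeds back on the recorded neurons.
\end{lemma}

\begin{proof}
Consider one half of a population. Let $\hat m_t$ be the empirical law of its ages, and define $Q_t$ and $m_t$ from the input it actually receives. Then $\hat m_{t+1}=\hat m_tQ_t+\zeta_{t+1}$, where $\zeta_{t+1}$ collects the binomial fluctuations of the age classes. Since $\E\hat m_t(k)\le(1-p)^k$,
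\[
\E\|\zeta_{t+1}\|_1\le2\sum_{k\ge0}\E\sqrt{\hat m_t(k)/N}\le\frac{2}{\sqrt N}\sum_{k\ge0}(1-p)^{k/2}.
\]
By contraction, $\E\|\hat m_t-m_t\|_1\le C/\sqrt N$, where $C$ depends only on $p$. Thus each empirical activity is close in $L^1$ to $\cA$ applied to the actual input. The lemma follows from \eqref{eq:cont} by induction along the list of populations.
\end{proof}

We need to keep track of path lengths. For $e\in\{0,1,\dots,\infty\}^F$, a circuit has \emph{depth $e$} if every path of nonzero coefficients from a recorded neuron $j$ to the output meets at least $e_j$ populations. Let $\cS_e$ be the closure of the set of outputs of such circuits. It is a linear space. It contains the constants, because $\cA0=q$, and it contains $\cS_{e+1}$.

Let $\cL_e$ be the span of the signals $X_t(j)$, where $j$ is a die or $e_j=0$. Appending one population to a circuit and using the continuity of $\cA$, we get
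\begin{equation}\label{eq:append}
\cA(s+\ell)\in\cS_{e+1}\qquad\text{for all }s\in\cS_e\text{ and all weak forms }\ell\in\cL_e .
\end{equation}

\begin{lemma}\label{lem:delay}
The delay $T$ maps $\cS_e+\cL_e$ into $\cS_{e+1}$. In particular, for $m\ge1$, the signal $X_{t-m}(j)$ belongs to $\cS_e$ if $j$ is a die or $m\ge e_j$.
\end{lemma}

\begin{proof}
Give one neuron the input $\varepsilon u$. Its potential is $O(\varepsilon)$, so its mean potential $v_t$ and its activity satisfy
\[
v_t=(1-q)(\mu v_{t-1}+\varepsilon u_t)+O(\varepsilon^2),\qquad
(\cA(\varepsilon u))_{t+1}=q+\varphi'(0)v_t+o(\varepsilon),
\]
uniformly in the past. Put $\rho=(1-q)\mu$ and $G=(1-\rho T)^{-1}$. Then, in norm,
\[
\varepsilon^{-1}\big(\cA(\varepsilon u)-q\big)\longrightarrow\varphi'(0)(1-q)\,TGu\qquad\text{as }\varepsilon\downarrow0 .
\]
The weak forms in $\cL_e$ span $\cL_e$. So by \eqref{eq:append}, $TG$ maps the closed space $\mathcal E=\cS_e+\cL_e$ into $\cS_{e+1}\subset\mathcal E$. Hence $G=1+\rho TG$ preserves $\mathcal E$.

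The spectrum of $G$ lies in $\{(1-\rho z)^{-1}:|z|\le1\}$, which is the disc with diameter $[(1+\rho)^{-1},(1-\rho)^{-1}]$. Therefore $1-(1-\rho)G$ has spectral radius at most $2\rho/(1+\rho)<1$, and
\[
G^{-1}=(1-\rho)\sum_{m\ge0}\big(1-(1-\rho)G\big)^m
\]
preserves $\mathcal E$. Thus $T=(TG)G^{-1}$ maps $\mathcal E$ into $\cS_{e+1}$.

For the last assertion, apply this $m$ times. Start from the depth equal to $\infty$ at all recorded neurons other than $j$, and to $0$ at $j$ if $j$ is recorded.
\end{proof}

The next lemma computes any function with a delay of only one step. Leakage and resets prevent a population from acting as a memoryless gate. We get around this by keeping each population strongly inhibited except at rare times. At such a time, only the neurons that have just been reset are free of inhibition, and they respond to the present input alone.

\begin{lemma}\label{lem:univ}
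Let $f_t$ be a function of finitely many source variables $X_{t-m}(j)$, with $m\ge0$, and with $m\ge e_j$ when $j$ is recorded. For every $\varepsilon>0$, after adding dice, there is a circuit of depth $e+1$ whose output $s$ satisfies $\E|s_{t+1}-f_t|\le\varepsilon$ in every network containing these sources.
\end{lemma}

\begin{proof}
Write $f_t=f(x_t,y_t)$, where $x_t$ lists the variables with $m=0$ and $y_t$ those with $m\ge1$. Append to $y_t$ the values at time $t-1$ of $J$ new dice, on which $f$ does not depend. By Lemma \ref{lem:delay}, each coordinate of $y$ is in $\cS_e$. So is the Hamming distance $|y-z|$ to a fixed binary word $z$, because it is affine in $y$.

Choose a weak form $\ell(x)$ that is injective on the possible values of $x$, for instance with coefficients $\pm\delta2^{-1},\pm\delta2^{-2},\dots$ The functions
\[
\psi_b(x)=\varphi(\ell(x)+b)-p_-,\qquad b\in\R,
\]
span all functions of $x$. Indeed, suppose that $\sum_xc_x\psi_b(x)=0$ for all $b$. Differentiate in $b$ and take Fourier transforms. Since $\varphi'$ is integrable with positive integral, $\sum_xc_x\exp(\mathrm i\tau\ell(x))$ vanishes for $\tau$ near $0$, which forces $c=0$. We can therefore fix a finite set $B$ and write
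\[
f(x,z)=\sum_{b\in B}c_{z,b}\,\psi_b(x),
\]
with coefficients bounded independently of $J$.

For each pair $(z,b)$, take a population with input $u=\ell(x)+b-M|y-z|$ and activity $a=\cA u$. Put $r=q-p_-\in(0,1)$ and
\[
\kappa^{z,b}=a-p_--r\,Ta .
\]
By \eqref{eq:append} and Lemma \ref{lem:delay}, $\kappa^{z,b}\in\cS_{e+1}$. Since a neuron of age $0$ spikes with probability $q$,
\[
\kappa^{z,b}_{t+1}=\sum_{k\ge1}m_t(k)\big(\varphi(V_t(k))-p_-\big)\in[0,1].
\]
Below, $C$ denotes constants independent of $J$, $K$ and $M$, and $o(1)$ is uniform in the past as $M\to\infty$.

If $y_t\ne z$, then $V_t(k)\le C-M$ for all $k\ge1$. So $\kappa^{z,b}_{t+1}=o(1)$, that is, $a_{t+1}=p_-+ra_t+o(1)$.

Suppose now that $y_t=z$ and that $y_{t-1},\dots,y_{t-K}$ all differ from $z$. Iterating the last relation gives $|a_{t-1}-a_*|\le r^{K-1}+o(1)$, where $a_*=p_-/(1-r)\in(0,1)$. Moreover $V_t(1)=\ell(x_t)+b$, while $V_t(k)\le C-\mu M$ for $k\ge2$. As $m_t(1)=(1-q)a_{t-1}$, we obtain
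\[
\big|\kappa^{z,b}_{t+1}-(1-q)a_*\psi_b(x_t)\big|\le r^{K-1}+o(1).
\]

Set
\[
s=\frac1{(1-q)a_*}\sum_{z,b}c_{z,b}\,\kappa^{z,b}\in\cS_{e+1}.
\]
At each time exactly one word $z$ equals $y_t$, so $|s_{t+1}-f_t|\le C+o(1)$ always. If $y_t$ differs from $y_{t-1},\dots,y_{t-K}$, then $|s_{t+1}-f_t|\le Cr^{K-1}+o(1)$. Because of the new dice, this condition fails with probability at most $K(q^2+(1-q)^2)^J$. Choose $K$, then $J$, then $M$ large. Finally approximate $s$ in norm by the output of a circuit of depth $e+1$.
\end{proof}

\subsection{Realization of the strategies}\label{app:suff}

A \emph{stationary rule} consists of an i.i.d.\ sequence $(R_t)$ with finitely many values, an integer $k$, and thresholds $\theta_t(i)$ given by a time invariant function of
\[
R_{t-k}^{t-2}\quad\text{and}\quad\big(X_s(j):\ (j,s)\in\Gamma(i,t),\ t-k\le s\le t-2\big).
\]
As before, $X_t(i)$ is drawn with parameter $\pi_i(X_{t-1},\theta_t(i))$. Then $(X,R)$ is a Markov chain of finite order with positive transition probabilities. Its stationary law is unique, and hence depends continuously on these probabilities.

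\begin{proposition}\label{prop:rule}
The stationary law of $X$ under a stationary rule is a limit of recorded laws of networks as in item 2 of Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
We first change the transition probabilities by an arbitrarily small amount, in two ways. We take $R_t$ to be a function of the values at time $t$ of sufficiently many dice. We also replace $\pi_i(X_t,\theta_{t+1}(i))$ by $\varphi_i(U^*_t(i))$, where
\[
U_t^*(i)=(1-X_t(i))\big(W_i\cdot X_t-\theta_{t+1}(i)\big).
\]
For this, choose the thresholds different from all the numbers $W_i\cdot x$. Then take $\varphi_i(u)=\varphi_i^0(cu)$ with $c$ large, where $\varphi_i^0$ satisfies Assumption \ref{ass}, equals $q_i$ at $0$ and has limits $p$ and $1-p$. It suffices to approximate this modified chain.

Define $h_t(i)=-\theta_{t+1}(i)-\mu U^*_{t-1}(i)$, so that
\begin{equation}\label{eq:target}
U^*_t(i)=(1-X_t(i))\big(\mu U^*_{t-1}(i)+W_i\cdot X_t+h_t(i)\big).
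\end{equation}
The variable $h_t(i)$ depends on finitely many source variables, all at times at most $t-1$. It involves $X_s(j)$, $j\in F$, only for $s\le t+1-D(j,i)$. Here we use that $D(j,i)\le1$ when $j=i$ or $W_{j\to i}\neq0$. So $h_t(i)=f_{t-1}$, where $f$ is as in Lemma \ref{lem:univ} with $e_j=\max(D(j,i)-2,0)$.

By Lemmas \ref{lem:univ} and \ref{lem:lln}, there is a realized circuit of depth $e+1$ whose output at time $t$ is within $\varepsilon$ of $h_t(i)$ in $L^1$. Connect this output to $i$. Do so for every $i$, with circuits that share only dice, and put the weights $W$ on $F$.

A path from $j$ to $i$ through the circuit of $i$ has length at least $e_j+2\ge D(j,i)$. Every path between recorded neurons is a concatenation of such paths and of synapses of $W$. By the triangle inequality, the network fits $(W,D)$.

Comparing \eqref{eq:rec} with \eqref{eq:target} in the stationary regime gives $\E|U_t(i)-U^*_t(i)|\le\varepsilon/(1-\mu)$. Hence, as $\varepsilon\to0$, the conditional law of $(X_{t+1},R_{t+1})$ given the whole past approaches in $L^1$ the transition kernel of the modified chain. Every limit point of the laws of $(X,R)$ is therefore stationary for that kernel, and uniqueness concludes the proof.
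\end{proof}

\begin{proof}[Proof of item 2 of Theorem \ref{thm:main}]
Let $P\in\cP(W,D)$. By Proposition \ref{prop:rule}, it is enough to approximate $P$ by stationary rules. We play strategies over long random intervals. The difficulty is that a rule cannot impose the initial configuration $x_0$, and its different parts may be unable to learn when that configuration occurs. We therefore run the strategy on a virtual trajectory and let the true one merge with it.

Write the law of $X_0^n$ under $P$ as a mixture of strategies. Let $R_t$ be blank with probability $1-\beta$. Otherwise let it be a \emph{mark}. A mark carries a strategy drawn from the mixture, and independent auxiliary Bernoulli variables with parameters $p$, $1-p$ and $q_i$, one of each for every neuron $i$ and each of the $n$ steps.

A mark at time $\tau-1$ starts a run with $\tilde X_\tau=x_0$. For $\tau<t\le\tau+n$, the threshold $\theta_t(i)$ is the one that the strategy, shifted by $\tau$, assigns to the trajectory $\tilde X$. This trajectory is continued as follows.
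\begin{itemize}
\item If $X_{t-1}$ and $\tilde X_{t-1}$ agree at $i$ and at every $j$ with $W_{j\to i}\ne0$, put $\tilde X_t(i)=X_t(i)$.
\item Otherwise let $\tilde X_t(i)$ be the auxiliary variable of that step and neuron with parameter $\pi_i(\tilde X_{t-1},\theta_t(i))$.
\end{itemize}
The threshold at time $t$ is always taken from the last mark up to time $t-2$. It is $0$ if the run of that mark has ended.

By induction, using the nesting of the sets $\Gamma$, each $\tilde X_s(j)$ is a function of the mark and of the restriction of $X$ to $\Gamma(j,s)$ from time $\tau$ on. Hence $\theta_t(i)$ involves only permitted variables, and we have defined a stationary rule.

Condition on the positions of the marks. Given the strategy and both trajectories before time $t$, the variables $\tilde X_t(i)$ are independent with parameters $\pi_i(\tilde X_{t-1},\theta_t(i))$, in either case above. So throughout a run $\tilde X$ has the law prescribed by $P$. At each step, $X_t=\tilde X_t$ has conditional probability at least $p^{|F|}$. Once this equality holds, it persists to the end of the run.

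Fix a finite window of times. If it lies within one run, at least $K$ steps after its start, then the law of $X$ on the window is within $(1-p^{|F|})^K$ of the marginal of $P$ in total variation. Here we use that $P$ is stationary. The probability that the window is so placed tends to $1$ when $n\to\infty$ and then $\beta\to0$. Letting finally $K\to\infty$ completes the proof.
\end{proof}

\subsection{Two-step criterion and consistency of the test}

\begin{theo}\label{thm:two}
A stationary law $P$ belongs to $\cP(W,D_1)$ if and only if, for every $m\ge0$, the conditional law of $X_0^2$ given $X_{-m}^0$ lies almost surely in $\cQ_2(W,D_1)$.
\end{theo}

\begin{proof}
Under a strategy, $X_0^m$ determines $\theta_{m+1}$ and $\theta_{m+2}$. So given $X_0^m$, the block $X_m^{m+2}$ follows a strategy of length $2$. Conditioning a mixture gives a mixture, which proves necessity.

For the converse, call $B_t=(\mathbf 1\{W_i\cdot X_{t-1}>\theta_t(i)\}:X_{t-1}(i)=0)$ the \emph{command} at time $t$. The corresponding coordinates of $X_t$ are obtained by flipping those of $B_t$ independently with probability $p$. This channel is a tensor power of an invertible matrix. So the law of $X_t$ given $X_0^{t-1}$ determines the law of $B_t$ given $X_0^{t-1}$.

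By hypothesis, for each history $w=x_0^{t-1}$ there is a finitely supported law $\nu_w$ of the pair $(B_t,\theta_{t+1})$ which generates the law of $X_t^{t+1}$ under $P$ given $X_0^{t-1}=w$. Draw $X_0$ according to $P$, and $(B_1,\theta_2)$ according to $\nu_{X_0}$. For $t\ge2$, compute $B_t$ from $X_{t-1}$ and $\theta_t$, and draw $\theta_{t+1}$ from $\nu_w(\,\cdot\mid B_t)$ with $w=X_0^{t-1}$.

We claim that $X_0^t$ has its law under $P$ for all $t$. This holds for $t=2$. If it holds for some $t\ge2$, then by invertibility the law of $B_t$ given $w$ is the first marginal of $\nu_w$. So $(B_t,\theta_{t+1})$ has law $\nu_w$ given $w$, and the claim holds for $t+1$.

The threshold $\theta_{t+1}$ uses only $X_0^{t-1}$ and the random choices. These can all be made in advance, one for each history and command. This expresses each marginal of $P$ as a mixture of strategies.
\end{proof}

\begin{theo}\label{thm:test}
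Let $(W,D)$ be a diagram.

\noindent 1. {\bf (Level).} The probability of \eqref{eq:test} tends to $0$ as $n\to\infty$, uniformly over the networks fitting $(W,D)$ and over their initial pasts.

\noindent 2. {\bf (Power).} It tends to $1$ under every ergodic law $P\notin\cP(W,D)$.

\noindent 3. {\bf (Optimality).} Suppose that a test based on $X_0^n$ rejects with probability at most $\alpha$ under the recorded law of every network as in item 2 of Theorem \ref{thm:main}. Then it rejects with probability at most $\alpha$ under every $P\in\cP(W,D)$.
\end{theo}

\begin{proof}
Let $\bar P_k$ be the average over $0\le t\le n-k$ of the conditional laws of $X_t^{t+k}$ given the whole past up to $t$. By Proposition \ref{prop:nec}, $\bar P_k\in\cQ_k(W,D)$. Each coordinate of $\hat P_k-\bar P_k$ is an average of centered variables that are bounded by $1$ and uncorrelated at lags $k$ or more. Thus
\[
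\E\|\hat P_k-\bar P_k\|_1\le2^{|F|(k+1)}\sqrt{2k/(n-k+1)}.
\]
Markov's inequality and a union bound over $k\le\log\log n$ give item 1.

If $P\notin\cP(W,D)$, one of its marginals is at positive distance from the corresponding polytope. The ergodic theorem then gives item 2. Item 3 follows from Theorem \ref{thm:main}, because the probability of rejection is continuous in the law of $X_0^n$.
\end{proof}

\subsection{Synapses and projected connections}

\begin{theo}\label{thm:weights}
Let $P$ be the recorded law of a network with weights $W$ on $F$. Then $P\in\cP(W',D_1)$ if and only if \eqref{eq:cone} holds.
\end{theo}

\begin{proof}
Under \eqref{eq:cone}, each set $\{x:W_i\cdot x>\theta\}$ has the form $\{x:W'_i\cdot x>\theta'\}$. So the law of every strategy for $W$ is the law of a strategy for $W'$, and $P\in\cP(W,D_1)\subset\cP(W',D_1)$.

Conversely, fix $i$. Both matrices have zero diagonal, so we need only consider configurations with $x(i)=0$. For these, set
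\[
\lambda(x)=P\big(X_2(i)=1\mid X_0=(1,\dots,1),\ X_1=x\big).
\]
When all recorded neurons spike at time $0$, the vector $X_1$ is independent of the past and of the hidden spikes at time $1$. Hence $\lambda(x)=\E\,\varphi_i(W_i\cdot x+H)$, where the law of the hidden input $H$ does not depend on $x$. So $\lambda$ is a strictly increasing function of $W_i\cdot x$.

All strategies started from $(1,\dots,1)$ give $X_1$ the same law. Conditioning on $X_1=x$ therefore leaves the weights of a mixture of them unchanged. If $P\in\cP(W',D_1)$, it follows that $\lambda$ is a nondecreasing function of $W'_i\cdot x$. The two descriptions of $\lambda$ give \eqref{eq:cone}.
\end{proof}

\begin{theo}\label{thm:proj}
\noindent 1. {\bf (Path lengths).} Let $P$ be the recorded law of a network, and let $j\ne i$ be recorded neurons with $m=\dist(j,i)<\infty$. Suppose that all paths of length $m$ from $j$ to $i$ have the same sign. Then every diagram compatible with $P$ has $D(j,i)\le m$.

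\noindent 2. {\bf (Undecidable direction).} Let $F=\{a,b\}$. Inequality \eqref{eq:bell} holds on $\cP(0,D)$ when $D(a,b)\ge3$ and $D(b,a)\ge3$. There is a stationary Markov chain for which its left side is $4$, and which is compatible with $W=0$ and each of the two choices
\[
\big(D(a,b),D(b,a)\big)=(2,\infty)\quad\text{and}\quad(\infty,2).
\]

\noindent 3. {\bf (Subsets).} Let $F=\{0,1,\dots,k\}$ with $k\ge2$. There is a law in $\cP(0,D_1)$ under which any $k$ of the spike trains are independent, although every compatible diagram has $D(j,0)\le2$ for all $j$.
\end{theo}

\begin{proof}
We start with an observation. Generate a strategy with independent uniform variables $\xi_s(j)$, $s\ge1$. By induction, $X_t(i)$ is a function of those indexed by $\Gamma(i,t)$. If $x_0(j)=1$, then $X_1(j)=\mathbf 1\{\xi_1(j)<q_j\}$. Consequently, when $D(j,i)>m$, every law in $\cP(W,D)$ satisfies
\begin{equation}\label{eq:nosig}
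\E\big[X_0(j)\,(X_1(j)-q_j)\,X_{m+1}(i)\,Y\big]=0
\end{equation}
for every function $Y$ of $X_0$ and $X_1(F\setminus\{j\})$.

\emph{Item 1.} Given a past with $X_0(j)=1$, run two copies of the network with the same uniform variables, except that $X_1(j)$ is $1$ in the first and $0$ in the second. Write $\Delta$ for the difference between the copies. A neuron at distance $d$ from $j$ has the same spikes in both up to time $d$.

Let $k$ lie on a shortest path from $j$ to $i$, at distance $d\ge1$ from $j$. All shortest paths from $j$ to $k$ have one sign $\sigma_k$, and we put $\sigma_j=1$. We have
\[
\Delta U_d(k)=(1-X_d(k))\sum_{l:\ \dist(j,l)=d-1}W_{l\to k}\,\Delta X_d(l).
\]
Each $l$ in this sum with $W_{l\to k}\neq0$ also lies on a shortest path to $i$, and $W_{l\to k}$ has sign $\sigma_l\sigma_k$. By induction, $\sigma_k\Delta X_{d+1}(k)\ge0$.

This inequality is strict with positive probability, again by induction. Indeed, given $\Delta X_d(l)\ne0$, neuron $k$ is silent at time $d$ with probability at least $p$, and $\varphi_k$ is strictly increasing. Taking $k=i$ shows that \eqref{eq:nosig} fails for $Y=1$.

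\emph{Item 2.} Suppose that both distances in $D$ are at least $3$. Under a strategy, given $X_0^1$, the blocks $X_2^4(a)$ and $X_2^4(b)$ are independent. The conditional probability of $X_3(i)=0$ is at most $c_i(X_2(i))$. On that event, the conditional mean of $2X_4(i)-1$ is $\pm(1-2p)$. So the expectation in \eqref{eq:bell} equals $\alpha_x\gamma_y$ with $|\alpha_x|,|\gamma_y|\le1$, and
\[
\sum_{x,y}(-1)^{xy}\alpha_x\gamma_y\le|\gamma_0+\gamma_1|+|\gamma_0-\gamma_1|\le2 .
\]
Given $X_1=(1,1)$, the law of $X_2$ is the same under all strategies. The weights of the conditioned mixture therefore do not depend on $(x,y)$, and \eqref{eq:bell} follows.

For the example, let $(R_t)$ be fair bits and put $O_t(i)=(1-X_{t-1}(i))X_t(i)$. Since $W=0$, the thresholds $\mp1$ impose any command. Take the stationary rule with commands
\[
B_{t+3}(a)=O_t(a)R_t,\qquad
B_{t+3}(b)=O_t(b)\big(R_t\oplus O_t(a)X_{t+1}(a)X_{t+1}(b)\big),
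\]
where $\oplus$ is addition modulo $2$. As always, the command is ignored by a neuron that has just spiked. Conditioning on $R$ and on the past up to time $0$ shows that the resulting law is compatible with $(2,\infty)$.

Each $R_t$ is used at one time only, so $X$ is a Markov chain of order $4$. Given its past, the command $B_{t+3}(i)$ is $0$ if $O_t(i)=0$, and is a fair bit otherwise. If $O_t(a)=O_t(b)=1$, the two commands add up to $X_{t+1}(a)X_{t+1}(b)$ modulo $2$. Exchanging the roles of $a$ and $b$ in the rule gives the same description. So the law is also compatible with $(\infty,2)$.

On the conditioning event of \eqref{eq:bell} we have $O_0=(0,0)$ and $O_1=(1,1)$. Thus $B_3=(0,0)$ and $B_4(a)\oplus B_4(b)=xy$. Each expectation equals $(-1)^{xy}$, and the sum is $4$.

\emph{Item 3.} Let neurons $1,\dots,k$ be independent i.i.d.\ sequences with parameters $q_j$. Random commands achieve this, because $q_j\in(p,1-p)$. Give neuron $0$ the command $1$ at time $t$ with probability
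\[
\frac12+\frac12\prod_{j=1}^k\big(X_{t-2}(j)-q_j\big).
\]
This is a stationary rule for $(0,D_1)$, so its law lies in $\cP(0,D_1)$.

If one train $j\ge1$ is omitted, the commands of neuron $0$ become fair bits, independent of each other and of the remaining trains. So any $k$ trains are independent. On the other hand, fix $j\ge1$ and take $i=0$, $m=2$ and $Y=\prod_{l\ne0,j}(X_1(l)-q_l)$. The left side of \eqref{eq:nosig} is then
\[
\frac{1-2p}{2}\,\E\big[X_0(j)(1-X_2(0))\big]\prod_{l=1}^kq_l(1-q_l)>0 .
\]
Hence no compatible diagram has $D(j,0)>2$.
\end{proof}

\end{document}
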